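# What Does the Limit of Discounted Optima Lose? A Sharp Bound for Value Bounded Convex Economies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider an economy with $m$ goods, compact state and action sets and i.i.d. shocks, whose technology and reward are concave and are non-decreasing in the stocks. Suppose that discounted values differ across states by at most $M$. We show that a limit of discounted optimal policies, as the discount rate vanishes, incurs a total value loss of at most $(m-1)M$. We construct economies showing that the constant $m-1$ cannot be lowered. The limit policy is therefore long-run average optimal, but its loss has no bound independent of the number of goods. With countably many goods, with one indivisible activity, or with value differences that grow arbitrarily slowly, discounted optima can converge to a policy that *minimizes* the long-run average. The second of these examples contradicts the policy convergence statement of Dutta (1991).

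## 1. Introduction

Dutta [4] asked when the solutions of discounted dynamic programs converge to solutions of the undiscounted program. He gave two answers. Under *value boundedness*, his Theorem 3(iii) asserts that a pointwise limit of discounted optimal policies is long-run average optimal. Under the stronger *value finiteness*, he obtains optimality for the strong long-run average, a criterion that counts every finite loss. He also showed that concavity and monotonicity, together with some possibility of growth, yield value boundedness. Value finiteness is harder to verify.

This paper asks how much can be said about the limit policy in a convex economy under value boundedness alone. Gale's cake-eating problem [10] shows that exact optimality is too much to expect, since the limit policy never eats. That failure is mild, however: the cake is still there, and a planner who abandons the policy at any date has lost nothing. Our subject is the loss that cannot be recovered in this way, the *total value loss*. Write $M$ for the largest difference between the discounted values of two states.

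**The Upper Bound.** Theorem 1 and its corollary say:

*In a value bounded convex economy with $m$ goods, every limit policy has total value loss at most $(m-1)M$. It is within $mM$ of the optimum at every horizon and every discount factor.*

**The Lower Bound.** Theorem 2 says:

*For every $m\ge2$ there are deterministic convex economies with $M=1$ in which discounted optimal actions converge at every state, and in which the limit policy loses arbitrarily close to $m-1$, even from strictly positive initial stocks.*

The worst state is only $M$ below the best, so one might expect a loss of at most $M$. In our construction the planner pays nearly $M$ for an asset that is productive as long as a trace of an older good is kept. The trace shrinks as the planner becomes more patient, and the limit policy keeps none. It then pays for a new asset, and makes the same mistake $m-1$ times.

**The Role of the Hypotheses.** Theorem 3 says:

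*If finiteness of the number of goods, convexity or value boundedness is dropped, the limit of discounted optima can have the lowest long-run average of any policy.*

The non-convex example satisfies all the hypotheses of [4, Theorem 3], so part (iii) of that theorem is false as stated. (Our numbering follows the working paper.) The proof there uses optimal actions at a specially chosen sequence of states $s_n\to s$, whereas (iii) concerns optimal actions at $s$ itself. Parts (i) and (ii) are not affected. Theorem 1 restores (iii) for convex economies by a different argument.

We now relate these results to earlier work. With finitely many states and actions the loss is zero, by Blackwell [1]. For general states and weakly continuous transitions, Schäl [13], Feinberg, Kasyanov and Zadoianchuk [6] and Feinberg and Lewis [7] obtain average optimal policies as limits of discounted optimal actions at *moving* states. Equicontinuity of relative values (Feinberg and Liang [8]), or its one-sided version (Feinberg, Kasyanov and Liang [5]), makes it unnecessary to move the state. Convexity gives equicontinuity in the interior of the state space, as in Fernández-Gaucherand, Arapostathis and Marcus [9]. It does not give it where a stock runs out, and all of the loss studied here arises at such states. Nishimura and Stachurski [11] use coupling to verify value boundedness. We use a different coupling, of the sets of available goods, to derive a consequence of it. We know of no earlier upper or lower bound on the loss in terms of the number of goods.

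Section 2 describes the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 gives the three examples. Section 6 concludes. The proofs are collected in Section 7.

## 2. Convex Economies

### 2.1. The Model

Vectors are ordered coordinatewise, and $\operatorname{supp}x=\{i:x_i>0\}$. A *convex economy with $m$ goods* is a dynamic programming problem with the following properties.

**(C1)** The state space $S\subset\mathbb R^m_+$ is compact and convex and contains a strictly positive vector. If $0\le y\le x\in S$, then $y\in S$.

**(C2)** The set $\Gamma\subset S\times\mathbb R^d$ of feasible state-action pairs is compact and convex. Its sections $A(x)$ are non-empty, and $A(x)\subset A(y)$ when $x\le y$.

**(C3)** The reward $r:\Gamma\to\mathbb R$ is bounded, upper semi-continuous, concave, and non-decreasing in the state.

**(C4)** The next state is $f(x,a,\omega)\in S$, where the shocks $\omega$ are i.i.d. and $f$ is measurable. For each $\omega$, every coordinate of $f$ is continuous and concave on $\Gamma$ and non-decreasing in the state.

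No strict concavity, productivity or communication condition is imposed.

Let $R_T(\pi,x)$ be the expected sum of the first $T$ rewards under policy $\pi$ from state $x$. The discounted return of $\pi$ is the weighted average
$$(1-\delta)\sum_{T\ge1}\delta^{T-1}R_T(\pi,x).\tag{1}$$
Let $V(x,\delta)$ be its supremum over policies, and put $P\varphi(x,a)=E\,\varphi(f(x,a,\omega))$. By standard dynamic programming (see [6]), $V(\cdot,\delta)$ is the bounded upper semi-continuous solution of
$$V(x,\delta)=\max_{a\in A(x)}\{r(x,a)+\delta PV(\cdot,\delta)(x,a)\}.\tag{2}$$
Borel selections of maximizers exist and are optimal policies. We call the maximizers *$\delta$-optimal actions*. The operator in (2) preserves the class of concave non-decreasing functions, so $V(\cdot,\delta)$ belongs to that class. In the terminology of [4], the problem is convex and resource rich.

Since $0$ is the lowest state, value boundedness in the sense of [4] is equivalent to
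$$M:=\sup_{x,\delta}\,[V(x,\delta)-V(0,\delta)]<\infty .$$

### 2.2. Limit Policies and Value Loss

An action is a *limit action at $x$* if it is the limit of $\delta_n$-optimal actions at $x$, for some $\delta_n\to1$. A *limit policy* is a Borel function $h$ such that $h(x)$ is a limit action at every $x$. The sequence $\delta_n$ may depend on $x$.

Every pointwise limit of discounted optimal stationary policies is a limit policy. Limit policies always exist: the cluster points of a sequence of optimal policies form a Borel subset of $\Gamma$ with non-empty compact sections, and such a set has a Borel selection by the Arsenin–Kunugui theorem.

**Proposition 1:** *In a value bounded convex economy there is a number $v$ such that $|V(x,\delta)-v/(1-\delta)|\le M$ for all $x$ and $\delta$. For every $x$ the limit*
$$\psi(x)=\lim_{\delta\uparrow1}\Big[V(x,\delta)-\frac{v}{1-\delta}\Big]$$
*exists.*

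This preliminary result combines two known ideas. One is Platzman's [12] treatment of concave functions face by face. The other is the selection argument of Davini, Fathi, Iturriaga and Zavidovique [3].

Borrowing a term from growth theory (see Brock [2]), define the *value loss* of an action by
$$\ell(x,a)=\psi(x)+v-r(x,a)-P\psi(x,a).$$
Letting $\delta\uparrow1$ in (2) shows that $\ell\ge0$. Put $L_T(\pi,x)=E\sum_{t<T}\ell(x_t,a_t)$, and call $L(\pi,x)=\lim_T L_T(\pi,x)$ the *total value loss*. Summation gives
$$R_T(\pi,x)=Tv+\psi(x)-E\psi(x_T)-L_T(\pi,x).\tag{3}$$
Thus $L_T(\pi,x)$ is the limit, as $\delta\uparrow1$, of the discounted cost of following $\pi$ for $T$ periods and only then behaving optimally.

Following [4], the *strong long-run average* of $\pi$ is $H(\pi,x)=\liminf_T[R_T(\pi,x)-Tv]$. Its supremum over policies is $V_*(x)$.

## 3. An Upper Bound on the Value Loss

**Theorem 1:** *In a value bounded convex economy with $m$ goods, every limit policy $h$ satisfies*
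$$L(h,x)\le(m-1)M\qquad\text{for all }x\in S.$$

The values of $\psi$ differ by at most $M$. Hence (3) and (1) give the following.

**Corollary 1:** *Under the same hypotheses, $h$ is long-run average optimal, with average $v$, and*
$$R_T(\pi,x)-R_T(h,x)\le mM\qquad\text{for all }\pi,\ T,\ x.$$
*Consequently $V_*(x)-H(h,x)\le mM$, and the discounted return of $h$ is at least $V(x,\delta)-mM$ for every $\delta$.*

With one good the value loss is zero, so a limit policy can only postpone returns, as it does in cake-eating. With several goods, the proof shows that a limit action loses value only by leaving some stock at zero when it could have been positive. If the missing goods can later be produced again, however slowly, a patient planner loses nothing. Each permanent disappearance costs at most $M$, and the disappearance of the last good costs nothing.

## 4. A Matching Lower Bound

Fix $m\ge2$ and $0<p<1$, and write $\|x\|=\sum_i|x_i|$. The economy $\mathcal E(m,p)$ has state space $S=\{x\ge0:\|x\|\le1\}$.

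An action $(b,c)\ge0$ processes $b_i$ units of good $i$ into good $i+1$ and harvests $c_i$ units of good $i$. We set $b_0=b_m=0$. The constraints, next state and reward are
$$b_i+c_i\le x_i,\qquad c_i^3\le x_1+\dots+x_{i-1},$$
$$x_i'=x_i-b_i-c_i+b_{i-1},\qquad r=\sum_i\Big(c_i-\frac{c_i^2}{x_i}-p\,b_i\Big),$$
with $0/0=0$. Processing costs $p$ per unit, and harvesting is most profitable when it is slow. Harvesting a good also requires that a little of some earlier good be on hand.

For $x\ne0$ let $k(x)$ be the first index with $x_k>0$. Let $h$ be the policy that processes the whole stock of good $k(x)$ and does nothing else. If $x=0$ or $k(x)=m$, it takes the null action.

**Theorem 2:** *$\mathcal E(m,p)$ is a deterministic convex economy with continuous reward, $v=0$ and $M=1$. Moreover:*

*(i) At every state $x$, all $\delta$-optimal actions converge to $h(x)$ as $\delta\uparrow1$.*

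*(ii) If $x_1>0$, then*
$$L(h,x)=\|x\|-px_1+p\sum_i(m-i)x_i .$$
*This tends to $m-1$ as $p\uparrow1$ and $x\to(1,0,\dots,0)$.*

*(iii) $V_*(x)-H(h,x)=L(h,x)$. The shortfalls of $h$ from the $T$-period optimum and from the discounted optimum tend to the same number as $T\to\infty$ and $\delta\uparrow1$.*

The constant in Theorem 1 is therefore the best possible for every $m$. The best constant in Corollary 1 lies between $m-1$ and $m$.

## 5. Three Examples

**Theorem 3:** *In each of the following deterministic problems the long-run average value is zero, and discounted optimal stationary policies converge at every state as $\delta\uparrow1$. From the initial states indicated, the long-run average of the limit policy is negative, and no policy has a lower one.*

*(i) (Countably many goods.) The economy $\mathcal E(\infty,p)$, defined on summable sequences by the formulas of Section 4. Here $0\le V\le1$, and the limit policy has average $-p\|x\|$ from every $x\neq0$.*

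*(ii) (One indivisible activity.) The economy $\mathcal E(2,p)$ with one additional, isolated action $*$, which has reward zero and leads from $x$ to $(x_1+x_2,0)$. Here $0\le V\le1$, $V$ is non-decreasing in the state, and the limit policy has average $-p\|x\|/2$ from every $x\ne0$.*

*(iii) (Slowly growing values.) For any prescribed function $g$ with $g(\delta)\to\infty$ as $\delta\uparrow1$, a suitable convex economy with two goods. Here $0\le V(\cdot,\delta)\le g(\delta)$ for all $\delta$ near $1$, and the limit policy has average $-1$ whenever $x_1>0$.*

In (i) there is always another good to lose. In (ii) the indivisible activity restores the lost good, but only by giving up the entire asset, so the same loss recurs forever. In (iii) the planner works forever to recover the last traces of a decaying resource.

## 6. Conclusions

In value bounded convex economies, long-run average optimality of the limit policy can be strengthened to a finite bound on its loss. The exact worst-case value loss is $(m-1)M$. The bound rests on three hypotheses: convexity, value boundedness and a finite number of goods. Without any one of them even long-run average optimality can fail. For the strong long-run average criterion we have located the worst-case shortfall only between $(m-1)M$ and $mM$.

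## 7. Proofs

### 7.1. Convergence of Normalized Values

**Lemma 1:** *Let $\varphi:S\to\mathbb R$ be concave and non-decreasing, with $\varphi\le\varphi(0)+M$. If $x,y\in S$, $0<\varepsilon<1$ and $y\ge(1-\varepsilon)x$, then $\varphi(y)\ge\varphi(x)-\varepsilon M$.*

*Proof:* $\varphi(y)\ge\varphi((1-\varepsilon)x)\ge(1-\varepsilon)\varphi(x)+\varepsilon\varphi(0)$. ∎

Such functions are therefore lower semi-continuous on $S$. They are also equicontinuous on each of the $2^m$ sets $\{x\in S:\operatorname{supp}x=I\}$. By the Arzelà–Ascoli theorem, every uniformly bounded sequence of them has a subsequence that converges at every point of $S$.

*Proof of Proposition 1:* Let $B\varphi=\max_a\{r+P\varphi\}$, and write $V_\delta=V(\cdot,\delta)$ and $c_\delta=(1-\delta)V_\delta(0)$. By (2),
$$c_\delta\le B(\delta V_\delta)-\delta V_\delta\le c_\delta+(1-\delta)M .$$
The operator $B$ is monotone and commutes with adding constants. Iteration gives
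$$Tc_\delta-M\le B^T0\le T[c_\delta+(1-\delta)M]+M .$$
Let $v$ be a limit point of $(B^T0)(0)/T$. Then $c_\delta\le v\le c_\delta+(1-\delta)M$ for every $\delta$, which proves the first assertion. From here to the end of Section 7.2 we subtract $v$ from $r$, so that $v=0$ and $|V_\delta|\le M$.

Fix $x$. Take a pointwise limit $\psi$ of the $V_\delta$, along a sequence chosen so that $\psi(x)=\liminf_{\delta\uparrow1}V_\delta(x)$. Then $\psi$ is lower semi-continuous, and $\psi\ge r+P\psi$ on $\Gamma$ by bounded convergence.

Let $\mu_\delta=(1-\delta)\sum_t\delta^t\,\mathrm{Law}(x_t,a_t)$ under a $\delta$-optimal policy from $x$. Choose $\delta_n\to1$ such that $V_{\delta_n}(x)\to\limsup_{\delta\uparrow1}V_\delta(x)$ and $\mu_{\delta_n}$ converges weakly to some $\mu$. We regard functions on $S$ as functions on $\Gamma$.

For continuous $\varphi$, the function $P\varphi$ is continuous and $\int(P\varphi-\varphi)\,d\mu_\delta=O(1-\delta)$. Hence $\int P\varphi\,d\mu=\int\varphi\,d\mu$, and this extends to all bounded Borel $\varphi$. Also $\int r\,d\mu_\delta=(1-\delta)V_\delta(x)\to0$, so $\int r\,d\mu\ge0$ by upper semi-continuity. Integrating $V_\delta\ge r+\delta PV_\delta$ against $\mu$ now gives $\int V_\delta\,d\mu\ge0$ for every $\delta$. Therefore $\int\psi\,d\mu\ge0$.

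On the other hand, $r\le\psi-P\psi$ gives
$$V_\delta(x)\le\sum_t\delta^tE[\psi(x_t)-\psi(x_{t+1})]=\psi(x)-\int\psi\,d\mu_\delta+O(1-\delta).$$
By lower semi-continuity, $\liminf_n\int\psi\,d\mu_{\delta_n}\ge\int\psi\,d\mu\ge0$. So $\limsup_{\delta\uparrow1}V_\delta(x)\le\psi(x)$, and the limit exists. ∎

### 7.2. The Upper Bound

We first describe which goods can be made available tomorrow from those available today. For $I\subset\{1,\dots,m\}$ let
$$\Gamma_I=\{(x,a)\in\Gamma:\operatorname{supp}x\subset I\}.$$
Fix $(y_I,a_I)$ in the relative interior of this non-empty convex set, and define
$$G_\omega(I)=\operatorname{supp}f(y_I,a_I,\omega).$$

For any $(x,a)\in\Gamma_I$ we can write $(y_I,a_I)=\lambda(x,a)+(1-\lambda)(x',a')$, with $\lambda\in(0,1)$ and $(x',a')\in\Gamma_I$. Thus $y_I\ge\lambda x$, and $f(y_I,a_I,\omega)\ge\lambda f(x,a,\omega)$ by concavity. It follows that $\operatorname{supp}y_I=I$ and that
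$$\operatorname{supp}f(x,a,\omega)\subset G_\omega(I)\quad\text{for all }(x,a)\in\Gamma_I .\tag{4}$$
In particular $I\subset J$ implies $G_\omega(I)\subset G_\omega(J)$.

When $\operatorname{supp}x\subset I$, put
$$x^\varepsilon=(1-\varepsilon)x+\varepsilon y_I,\qquad\psi_I(x)=\lim_{\varepsilon\downarrow0}\psi(x^\varepsilon).$$
The limit exists because $\psi(x^\varepsilon)$ is bounded and concave in $\varepsilon$. It is the value of $x$ together with a trace of every good in $I$. The function $\psi_I$ is Borel and non-decreasing, with values in $[\psi(0),\psi(0)+M]$.

**Lemma 2:** *Let $\operatorname{supp}x\subset I$ and $x_n\to x$.*

*(a) If $\operatorname{supp}x_n\subset I$ and $\delta_n\to1$, then $\limsup_nV(x_n,\delta_n)\le\psi_I(x)$.*

*(b) If $\operatorname{supp}x_n\supset I$, then $\liminf_n\psi(x_n)\ge\psi_I(x)$.*

*(c) If $\operatorname{supp}x=I$, then $\psi_I(x)=\psi(x)$.*

*Proof:* (a) For fixed $\varepsilon$ and large $n$ we have $x^\varepsilon\ge(1-\varepsilon)x_n$. Lemma 1 gives $V(x_n,\delta_n)\le V(x^\varepsilon,\delta_n)+\varepsilon M$. Let $n\to\infty$ and then $\varepsilon\downarrow0$.

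(b) Fix $\eta\in(0,1)$. For large $n$, the vector $x_n$ strictly exceeds $(1-\eta)x$ in every coordinate in $I$. For each such $n$ we have $x_n\ge(1-\eta)x^\varepsilon$ for all small $\varepsilon$. Lemma 1 gives $\psi(x_n)\ge\psi_I(x)-\eta M$.

(c) Apply (a) and (b) to the constant sequence. ∎

For $(x,a)\in\Gamma_I$, (4) allows us to define
$$Q_I(x,a)=r(x,a)+E\,\psi_{G_\omega(I)}(f(x,a,\omega)).$$

**Lemma 3:** *If $\operatorname{supp}x\subset I$, then $\psi_I(x)=\max_{a\in A(x)}Q_I(x,a)$. If $\operatorname{supp}x=I$, every limit action at $x$ attains the maximum.*

*Proof:* Let $a\in A(x)$ and $a^\varepsilon=(1-\varepsilon)a+\varepsilon a_I$. Since $\ell\ge0$,
$$\psi(x^\varepsilon)\ge r(x^\varepsilon,a^\varepsilon)+E\,\psi(f(x^\varepsilon,a^\varepsilon,\omega)).$$
Concavity gives $\liminf_{\varepsilon\downarrow0}r(x^\varepsilon,a^\varepsilon)\ge r(x,a)$. The vector $f(x^\varepsilon,a^\varepsilon,\omega)$ tends to $f(x,a,\omega)$. It is at least $\varepsilon f(y_I,a_I,\omega)$, so its support contains $G_\omega(I)$. Lemma 2(b) and Fatou's lemma give $\psi_I(x)\ge Q_I(x,a)$.

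Next suppose that $x_n\to x$, $\operatorname{supp}x_n\subset I$ and $\delta_n\to1$. Suppose also that $a_n$ is $\delta_n$-optimal at $x_n$ and that $a_n\to a$. Then $a\in A(x)$. By (2), (4), Lemma 2(a), upper semi-continuity of $r$ and Fatou's lemma,
$$\limsup_nV(x_n,\delta_n)\le Q_I(x,a).\tag{5}$$
Take $x_n=x^{1/n}$, choose $\delta_n\to1$ with $|V(x_n,\delta_n)-\psi(x_n)|<1/n$, and pass to a subsequence along which $a_n$ converges. Then (5) gives $\psi_I(x)\le Q_I(x,a)$, which proves the first assertion. Taking $x_n=x$ in (5) and using Lemma 2(c) proves the second. ∎

Given $I$, define the Markov chain $I_0=I$, $I_{t+1}=G_{\omega_t}(I_t)$. Chains started from different sets are always driven by the same shocks. For $I\subset J$ let
$$D(I,J)=\sup\{\psi_J(x)-\psi_I(x):\operatorname{supp}x\subset I\}.$$
Then $D(I,I)=0$ and $|D|\le M$.

**Lemma 4:** *(a) $D(I,J)\le E\,D(I_t,J_t)$ for all $t$.*

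*(b) If $G_\omega(\emptyset)=\emptyset$ almost surely, then $D(\emptyset,J)\le0$ for all $J$.*

*Proof:* (a) Let $\operatorname{supp}x\subset I$, and let $a$ maximize $Q_J(x,\cdot)$. By Lemma 3 and (4),
$$\psi_J(x)-\psi_I(x)\le Q_J(x,a)-Q_I(x,a)\le E\,D(G_\omega(I),G_\omega(J)).$$
Take the supremum over $x$ and iterate.

(b) The state $0$ is absorbing, so $V(0,\delta)=\max_ar(0,a)/(1-\delta)$. This is bounded in $\delta$ and hence is zero. Thus $\psi(0)=0$ and $D(\emptyset,J)=\psi_J(0)$. Part (a) gives $\psi_J(0)\le E\psi_{J_T}(0)$.

Run any policy $\pi$ from $y_J$, with the shocks that drive $J_t$. By (4), $\operatorname{supp}x_t\subset J_t$ for all $t$. Iterating Lemma 3 and using monotonicity,
$$\psi(y_J)=\psi_J(y_J)\ge R_T(\pi,y_J)+E\psi_{J_T}(x_T)\ge R_T(\pi,y_J)+\psi_J(0).$$
By (1), $V(y_J,\delta)\le\psi(y_J)-\psi_J(0)$ for all $\delta$. Letting $\delta\uparrow1$ gives $\psi_J(0)\le0$. ∎

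Now count the goods that can be kept available in the long run, leaving one out:
$$\kappa(I)=E\big[(\limsup_t|I_t|-1)^+\big].$$
Then $0\le\kappa\le m-1$, and $\kappa(I)=E\kappa(G_\omega(I))$ by the Markov property.

**Lemma 5:** *If $I\subset J$, then $D(I,J)\le M[\kappa(J)-\kappa(I)]$.*

*Proof:* We have $I_t\subset J_t$ for all $t$. Put $\xi=\limsup_t|I_t|$ and $\zeta=\limsup_t|J_t|$. By Lemma 4(a) and Fatou's lemma, it is enough to show that almost surely
$$\limsup_tD(I_t,J_t)\le M[(\zeta-1)^+-(\xi-1)^+].\tag{6}$$
The right side is non-negative. There are three cases.

- The chains meet. They then coincide forever, and the left side is zero.
- They never meet, and $\xi\ge1$. Then $\zeta\ge\xi+1$, so the right side is at least $M$.
- $\xi=0$. Then $I_t=\emptyset$ and $G_{\omega_t}(\emptyset)=\emptyset$ for all large $t$. By independence, this event has probability zero unless $G_\omega(\emptyset)=\emptyset$ almost surely. In the latter case the left side is at most zero by Lemma 4(b).

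So (6) holds. ∎

*Proof of Theorem 1:* Let $I=\operatorname{supp}x$ and $x'=f(x,h(x),\omega)$. By Lemmas 3 and 2(c),
$$\ell(x,h(x))=E\big[\psi_{G_\omega(I)}(x')-\psi_{\operatorname{supp}x'}(x')\big].$$
By (4) and Lemma 5, this is at most
$$M\,E[\kappa(G_\omega(I))-\kappa(\operatorname{supp}x')]=M[\kappa(\operatorname{supp}x)-E\kappa(\operatorname{supp}x')].$$
Summing along the path of $h$ gives $L_T(h,x)\le M\kappa(\operatorname{supp}x)\le(m-1)M$ for every $T$. ∎

### 7.3. The Lower Bound

*Proof of Theorem 2:* The function $c^2/x$ is convex and continuous on $\{0\le c\le x\}$, and non-increasing in $x$. The constraints are convex and are relaxed by larger stocks. The transition is affine and non-decreasing in the state, with $\|x'\|=\|x\|-\|c\|$. So (C1)–(C4) hold. The null action earns zero, and total harvest is at most $\|x\|$. Hence $0\le V(x,\delta)\le\|x\|$, which gives $v=0$ and $M\le1$.

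If $x=0$ or $k(x)=m$, only the null action is feasible and $\psi(x)=0$. Fix $x$ with $k=k(x)<m$. On every path from $x$, the goods before $k$ remain absent and $c_k=0$. Put
$$\rho=\sqrt{1-\delta},\qquad\gamma=\frac{\rho}{1+\rho},\qquad\beta=\frac1{(1+\rho)^2},\qquad\alpha=\delta\beta-p .$$
Then $(1-\delta)\beta=\gamma^2$ and $1-\delta\beta=2\gamma$. Take $\delta$ so close to $1$ that $\alpha>0$ and $\gamma^3\le x_k$. Define
$$U(y)=\alpha y_k+\beta\sum_{i>k}y_i .$$

Let $y$ be supported in $\{k,\dots,m\}$, and let $(b,c)$ be a feasible action leading to $y'$. Then
$$U(y')=\alpha(y_k-b_k)+\beta b_k+\beta\sum_{i>k}(y_i-c_i).$$
Substituting and completing the square gives
$$U(y)-r-\delta U(y')=\rho^2\alpha(y_k-b_k)+\sum_{i>k}\Big[\frac{(c_i-\gamma y_i)^2}{y_i}+p\,b_i\Big].\tag{7}$$
Call the right side the *slack* of the action. Each of its terms is non-negative. The discounted return of any plan from $x$ equals $U(x)$ minus the discounted sum of its slacks.

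Consider the plan that processes $x_k-\gamma^3$ units of good $k$ at date $0$, never processes anything else, and at every date harvests $c_i=\gamma y_i$ for $i>k$. It is feasible, since $c_i^3\le\gamma^3\le y_k$. Its slack is $\rho^2\alpha\gamma^3$ at every date, with discounted sum $\alpha\gamma^3$. Therefore
$$U(x)-\alpha\gamma^3\le V(x,\delta)\le U(x).\tag{8}$$
Every $\delta$-optimal action at $x$ begins an optimal plan, so its slack is at most $\alpha\gamma^3$. By (7) and the Cauchy–Schwarz inequality, it satisfies
$$0\le x_k-b_k\le\frac{\gamma^3}{\rho^2}\le\rho,\qquad\sum_{i>k}b_i\le\frac{\gamma^3}p,\qquad\sum_{i>k}|c_i-\gamma x_i|\le\gamma^{3/2}.\tag{9}$$
This proves (i).

From (8), $\psi(x)=\|x\|-px_k$. The states $(\varepsilon,1-\varepsilon,0,\dots,0)$ then show that $M=1$. Under $h$, good $j$ is processed once, in the amount $x_1+\dots+x_j$, for each $j$ with $k\le j<m$. After at most $m-1$ periods only good $m$ remains, and there $\psi=0$. Thus for $T\ge m-1$,
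$$R_T(h,x)=-p\sum_i(m-i)x_i=\psi(x)-L(h,x),$$
where the second equality is (3). This proves (ii).

For (iii), let $V_T(x)=\sup_\pi R_T(\pi,x)$. One may switch to the null action at any date, so $V_T$ is non-decreasing in $T$ and $V_T\le V_*$. By (3) and $\psi\ge0$ we have $V_*\le\psi$. By (1), $\sup_TV_T(x)\ge V(x,\delta)$ for every $\delta$. Hence $\lim_TV_T=V_*=\psi=\lim_{\delta\uparrow1}V(\cdot,\delta)$. The policy $h$ earns the total $\psi(x)-L(h,x)$ in finitely many periods and nothing afterwards, so (iii) follows. ∎

### 7.4. The Examples

*Proof of Theorem 3(i):* The feasible plans from $x$ form a compact set in the product topology. The stock of good $i$ at date $t$ is at most $x_i+\dots+x_{i-t}$, where terms with index below $1$ are zero. This bound is summable in $i$. By dominated convergence the discounted return is continuous on the set of plans, so optimal plans exist.

Total harvest is at most $1$, so $0\le V\le1$ and the long-run average value is zero. The derivation of (7)–(9) is unchanged, since all the series converge absolutely. Hence optimal actions converge in norm to $h(x)$ at every state. Under $h$ the reward at date $t$ is $-p(x_1+\dots+x_{k(x)+t})$, which tends to $-p\|x\|$. No reward on any path from $x$ is below $-p\|x\|$. ∎

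*Proof of Theorem 3(ii):* Again total harvest is at most $1$, so $0\le V\le1$ and the long-run average value is zero. Feasible sets, rewards and transitions are non-decreasing in the state, and therefore so is $V$.

Use $U(y)=\alpha y_1+\beta y_2$ on all of $S$. Identity (7) holds with $k=1$ for all the original actions. Since $\beta\ge\alpha$, the slack of the new action is
$$U(y)-\delta\alpha\|y\|\ge\rho^2\alpha\|y\|\ge0 .$$

Suppose $x_1>0$. Then (8) still holds. For $\delta$ near $1$ we have $\rho^2\|x\|>\gamma^3$, so $*$ is not optimal at $x$, and (9) applies. The limit action processes all of good 1 and harvests nothing.

Suppose $x_1=0<x_2$. Only the null action and $*$ are feasible. For $\delta$ near $1$,
$$V(x,\delta)\ge\delta V((x_2,0),\delta)>0 .$$
The null action yields $\delta V(x,\delta)<V(x,\delta)$, so $*$ is the only optimal action. At $x=0$ we select the null action for every $\delta$.

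From any $x\ne0$ the limit policy therefore ends up alternating between $(\|x\|,0)$ and $(0,\|x\|)$, with average $-p\|x\|/2$. Under any policy, a run of consecutive actions other than $*$ processes at most $\|x\|$ units. There are at most $(T+1)/2$ such runs in $T$ periods, so no policy has a lower average.

The example can also be written with a state-independent action set, as in the basic model of [4]. Take $A=[0,1]^2\cup\{*\}$, with $b_1=\lambda_1x_1$ and $c_2=\lambda_2\min(x_2,x_1^{1/3})$, and select $\lambda_i=0$ whenever its coefficient vanishes. The reward and transition are continuous, and the optimal policies still converge pointwise. ∎

*Proof of Theorem 3(iii):* Choose numbers $\varepsilon_j\in(0,1)$, $j\ge1$, such that $\varepsilon_{j+1}\le\varepsilon_j/2$ and $g(1-c)\ge j+2$ whenever $0<c<\varepsilon_j$. Put
$$u(c)=\sum_j\min(c,\varepsilon_j).$$
This function is continuous, concave and non-decreasing. If $\varepsilon_{j+1}\le c<\varepsilon_j$, then $u(c)\le(j+2)c\le c\,g(1-c)$.

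Let $S=\{x\in\mathbb R^2_+:\|x\|\le1\}$. An action consists of consumption $c\in[0,x_2]$ and work $w\in[0,1]$. The reward is $u(c)-w$, and the next state is
$$\Big(\frac{x_1}2,\ x_2-c+F(x_1,w)\Big),\qquad F(x_1,w)=\frac{x_1w}{2(x_1+w)},\quad F(0,0)=0 .$$
The function $F$ is continuous, concave, non-decreasing and at most $x_1/2$, so this is a convex economy.

Total consumption is at most $1$. Hence $u(c_t)\to0$ on every path, and the long-run average value is zero. By Jensen's inequality, for $\delta>1-\varepsilon_1$,
$$0\le V(x,\delta)\le\frac{u(1-\delta)}{1-\delta}\le g(\delta).$$

Suppose that $y$ and $y+(0,\eta)$ lie in $S$, with $\eta\ge0$, and take an optimal plan from $y$. At least $n$ of its first $2n$ dates have $c_t\le1/n$. From the larger state one can add $\eta/n$ to consumption at $n$ of these dates. Consequently
$$V(y+(0,\eta),\delta)-V(y,\delta)\ge K(\delta)\,\eta,\qquad K(\delta)=\sup_n\delta^{2n}\,\#\{j:\varepsilon_j\ge2/n\},$$
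and $K(\delta)\to\infty$ as $\delta\uparrow1$.

Compare a $\delta$-optimal action $(c,w)$ with the action $(0,1)$. Their rewards differ by at most $u(1)+1$, so
$$\delta K(\delta)\,[\,c+F(x_1,1)-F(x_1,w)\,]\le u(1)+1 .$$
Thus $c\to0$. If $x_1>0$, then $F(x_1,\cdot)$ is strictly increasing, and so $w\to1$. If $x_1=0$, work is unproductive and $w=0$. Optimal actions therefore converge at every state.

From a state with $x_1>0$, the first stock stays positive forever. The limit policy then earns $-1$ in every period, which is the lowest possible reward. ∎
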